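# All-Time Averaging of Single-Outbreak Epidemic Models under Fast Periodic Switching

Claude

*Autonomous unpublished manuscript*

**Executive Summary:** Bin et al. [1] bounded the distance between a periodically switched epidemic and its average, with constants that grow exponentially in time. We prove a bound that is uniform in time, with constants independent of the initial state, even at the epidemic threshold. It applies to models in which disease-free states are equilibria, transmission is irreducible, outbreaks have bounded size, and infection lowers the growth rate at the threshold. For a lockdown cycle of period $T$ and a small initial infected mass $\varepsilon$, the error is $O(T+T^2\log(1/\varepsilon))$. After a single time shift it is $O(T)$. For outbreaks starting a fixed margin above the threshold we compute this shift. In that regime, for small $T$ and $\varepsilon$, the error in the SIDARTHE model of [1] has exact order $\min\{1,T+T^2\log(1/\varepsilon)\}$.

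**Disclaimer:** We assume more than Theorem 1 of [1], and we show that exponential growth cannot be avoided in the full generality of that theorem. The SIR and SIDARTHE models of [1] are covered. Births and waning immunity are not. The constants are not evaluated numerically.

## Author summary

- **Why?** An outbreak with a small seed takes a long time to peak, and a finite-horizon estimate may say nothing by then.
- **What is proved?** In the models above, switching errors accumulate at most linearly, and only until the middle of the outbreak. Their accumulated effect is a time shift.
- **What does it mean?** For these models, the average dynamics predict peak height and final size however small the seed is. Predicting the timing may require a correction.

## Introduction

A Fast Periodic Switching Policy (FPSP) alternates short open and lockdown intervals with a fixed period $T$. Its justification in [1] is an averaging theorem: on $[0,t]$, the switched and average epidemics differ by $O(Te^{Mt})$ for some $M>0$. An outbreak with seed $\varepsilon$ and growth rate $\lambda$ peaks near time $\lambda^{-1}\log(1/\varepsilon)$. To reach the peak, this estimate therefore needs $T$ to be smaller than a power of $\varepsilon$. It gives no information about the final state.

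Classical averaging was also applied to periodic lockdowns in [2]. The classical estimates extend to infinite time when the average solution is attracted to an exponentially stable equilibrium [3]. A closed epidemic does not meet that condition. Its equilibria form a continuum, it may start arbitrarily close to an unstable one, and the transverse attraction vanishes at the threshold.

The closest earlier results concern particular features of the outbreak. Bacaër [4] showed that the SIR final size under a rapidly varying contact rate is close to the average one, and approximated the correction near the threshold. Hindes, Bianco and Schwartz [5] analysed periodic closure in linearised SEIR models. Monmarché, Schreiber and Strickler [6] expanded the growth rate of cooperative linear systems under fast switching. For two modes they found that the first-order term vanishes, and they computed the second-order term.

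Here we estimate the whole nonlinear trajectory. To our knowledge, the uniformity in time, seed and distance from the threshold is new, as is the matching lower bound.

Several tools are borrowed. The initial change of variables is standard second-order averaging [3], and the splitting of the infected vector into size and direction is used, for example, in [6]. Cumulative infection serves as a clock in Kermack and McKendrick [7], and in the stochastic comparison of [8]. Parabolic orbits near a threshold appear in [7] and in the theory of bifurcation without parameters [9]. Approximation of an epidemic up to a time shift is familiar from stochastic models [10].

## Results

Part (i) recalls the estimate of [1]. Part (ii) gives our hypotheses, and Part (iii) verifies them for mass-action models. The theorems are stated under **Materials and methods** and proved in the **Appendix**.

### (i) Switched and average dynamics

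Consider

$$
\dot x=f_0(x)+\sum_{i=1}^m\beta_i(t)f_i(x),\tag{1}
$$

where $\beta_i$ is measurable, is $T_i$-periodic with mean $\bar\beta_i$, and takes values in $[\beta_i^-,\beta_i^+]$. Fix $\beta_i^*$ in the same interval. The *average model* is $\dot x^*=f^*(x^*)$, with $f^*=f_0+\sum_i\beta_i^*f_i$. Put

$$
\mathcal P=\max_iT_i,\qquad \mathcal A=\max_i|\bar\beta_i-\beta_i^*|.
$$

Let $K$ be a compact set that is positively invariant for all inputs with these ranges. For initial states $x_0,x_0^*\in K$, Theorem 1 of [1] gives

$$
\sup_{s\le t}\|x(s)-x^*(s)\|\le\alpha_1(t)\|x_0-x_0^*\|+\alpha_2(t)\mathcal P+\alpha_3(t)\mathcal A,\tag{2}
$$

with exponentially growing $\alpha_j$.

We call the inputs *synchronous* if the functions $\beta_i-\bar\beta_i$ are constant multiples of one function. In an FPSP, each $\beta_i$ equals $\beta_i^+$ during a common fraction $\mathrm{DC}$ of the period (the duty-cycle), and equals $\beta_i^-$ otherwise. Every FPSP is synchronous.

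### (ii) Single-outbreak models

Write $x=(w,y)\in\mathbb R^k\times\mathbb R^n$, where $y$ collects the infected compartments. Suppose $y\ge0$ on $K$, and let $W$ be the projection of $K$ onto the $w$-space.

**(H1)** The $f_i$ are $C^3$ on $\mathbb R^{k+n}$, and $f_i(w,0)=0$ for $i=0,\dots,m$.

Thus $f^*(w,y)=(B(w)y,\,A(w)y)+O(\|y\|^2)$ for matrices $B(w)$ and $A(w)$.

**(H2)** For $w\in W$, the matrix $A(w)$ is irreducible and has nonnegative off-diagonal entries. This is no condition if $n=1$.

By the Perron–Frobenius theorem, $A(w)$ has a simple real eigenvalue $\lambda(w)$ exceeding the real parts of all the others. Its left and right eigenvectors $\ell(w)$ and $\pi(w)$ are positive. We normalise them by $\|\ell\|=1$ and $\ell^\top\pi=1$. The *threshold* is the set $\{\lambda=0\}$.

**(H3)** The integral $\int_0^\infty\|y^*\|\,dt$ is bounded over all solutions of the average model in $K$.

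**(H4)** If $w\in W$ and $\lambda(w)=0$, then $\nabla\lambda(w)^\top B(w)\pi(w)<0$.

Hypotheses (H2)–(H4) concern only the average model. The incidence need not be bilinear, and the inputs may act on rates other than transmission.

### (iii) Mass-action models and SIDARTHE

Consider the multigroup model

$$
\dot S=-\operatorname{diag}(S)\Lambda(\beta)y,\qquad
\dot y=Q\operatorname{diag}(S)\Lambda(\beta)y-Vy.\tag{3}
$$

Here $Q\ge0$, the matrix $\Lambda(\beta)\ge0$ is affine in $\beta$, and $-V$ is Hurwitz with nonnegative off-diagonal entries. Assume that $Q\Lambda(\beta^*)-V$ is irreducible, and take $w=S$.

The function $\Psi=\mathbf 1^\top V^{-1}(y+QS)\ge0$ satisfies $\dot\Psi=-\mathbf 1^\top y$. If $M$ bounds the entries of $\Lambda(\beta)$, then $\log S_j-M\Psi$ is nondecreasing. Hence

$$
K=\{y\ge0,\ \Psi\le\Psi_0,\ s_0e^{M\Psi}\le S_j\le1\text{ for all }j\}
$$

is compact and positively invariant. For large $\Psi_0$ and small $s_0>0$, it contains any given compact set of states with $0<S_j\le1$ and $y\ge0$. Hypotheses (H1)–(H3) follow. Moreover,

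$$
\nabla\lambda^\top B\pi=-\sum_j(\ell^\top Q)_j\,S_j\,(\Lambda(\beta^*)\pi)_j^2 .
$$

This is negative unless $A=-V$, in which case $\lambda<0$. So (H4) holds.

SIR and SEIR have the form (3). So does the SIDARTHE model [11], written in population fractions, with $y$ consisting of the infected, diagnosed, ailing and recognised classes. With the parameters used in [1], we have $Q=e_1$ and $\Lambda=\beta\sigma^\top$, where

$$
\sigma=\begin{pmatrix}0.570\\0.011\\0.456\\0.011\end{pmatrix},\qquad
V=\begin{pmatrix}0.330&0&0&0\\-0.171&0.159&0&0\\-0.125&0&0.400&0\\0&-0.125&-0.371&0.044\end{pmatrix}.\tag{4}
$$

The other three SIDARTHE compartments satisfy $\dot z=R_1z+R_2y$, where $R_1e^{R_1t}$ decays exponentially. With $Y(t)=\int_0^ty$, which by (3) is a linear function of $x(t)-x_0$,

$$
z(t)=e^{R_1t}z(0)+R_2Y(t)+\int_0^tR_1e^{R_1(t-s)}R_2Y(s)\,ds.
$$

For equal initial states, the largest error in $z$ on $[0,t]$ is therefore at most a constant times that in $(S,y)$.

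## Materials and methods

### *Mathematical results*

Positive constants $c$ and $C$ depend only on the $f_i$, $K$, $\beta^\pm$ and $\beta^*$, and may change from line to line. We write $p\asymp q$ for $cq\le p\le Cq$. Solutions are extended to $t<0$ by their initial values.

For $x_0,x_0^*\in K$ with $y_0^*\ne0$, define

$$
\varepsilon=\ell(w_0^*)^\top y_0^*,\qquad
Z=\int_0^\infty\ell(w^*)^\top y^*\,dt,\qquad
L=\log\Big(2+\frac{Z^2}{\varepsilon}\Big).
$$

Thus $\varepsilon\asymp\|y_0^*\|$ measures the seed, and $Z\le C$ measures the size of the average outbreak. The two error parameters are

$$
\theta=\mathcal P+\frac{\|y_0-y_0^*\|}{\varepsilon},\qquad
\eta=\mathcal P^{\kappa}+\mathcal A+\|w_0-w_0^*\|,
$$

where $\kappa=2$ for synchronous inputs and $\kappa=1$ otherwise.

**Theorem 1.** *Assume (H1)–(H4). There are $c_0,C>0$ and $\alpha\in(0,\frac12]$, independent of the inputs and initial states, such that the following holds whenever $\theta,\eta\le c_0$.*

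*For all $t\ge0$,*

$$
\|x(t)-x^*(t)\|\le C\big[\theta Z+\eta\,(1+\min\{t,L\})\big].\tag{5}
$$

*There is $\tau\in\mathbb R$ such that*

$$
\sup_{t\in\mathbb R}\|x(t)-x^*(t-\tau)\|\le C(\theta Z+\eta).\tag{6}
$$

*Both solutions converge, and*

$$
\|x(\infty)-x^*(\infty)\|\le C(\theta\varepsilon^\alpha+\eta).\tag{7}
$$

**Comment A.**

- **A1:** Since $K$ is bounded, (5) and (6) hold without any smallness condition if $\theta Z$ is replaced by $\theta$. For an FPSP with $\mathcal A=0$ and $x_0=x_0^*$, the term $\alpha_2(t)T$ in (2) becomes $C(T+T^2\min\{t,L\})$. By (6), the peak value of any Lipschitz function of the state has error $O(T)$, uniformly in the seed.

- **A2:** Some structure is necessary. Take $\dot x=(1-x^2)(x+\beta-\frac12)$ on $[-1,1]$, with $x_0=0$ and $\beta^*=\frac12$, so that $x^*\equiv0$. Let $\beta$ be $1$ on the first half of each period $T\le1$ and $0$ on the second. Put $p=\int_0^t(\beta-\frac12)\ge0$ and $z=\operatorname{artanh}x-p$. Then $\dot z=\tanh(z+p)$, so $z(1)\ge cT$ and $\frac d{dt}\sinh z\ge\sinh z$. Hence $x(t)\ge c\min\{1,Te^t\}$ for $t\ge1$.

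- **A3:** Hypothesis (H4) cannot be omitted. The system $\dot w=y$, $\dot y=(\beta-\frac12+w-w^2)y$, with $\beta\in[0,1]$ and $\beta^*=\frac12$, satisfies (H1)–(H3) on $\{w\ge0,\ 0\le y\le1+\frac w2+\frac{w^2}2-\frac{w^3}3\}$. Start from $(0,\mathcal A^2/2)$. Then $w^*(\infty)>\frac32$. The constant input $\beta=\frac12-\mathcal A$ gives $y=\frac12(w-\mathcal A)^2-\frac13w^3$, so $w(\infty)<\mathcal A$. All of (5)–(7) fail as $\mathcal A\to0$.

We next identify the shift. Suppose that $x_0=x_0^*$ and that the inputs have a common period $T$. Set $\beta_0=\beta_0^*=1$. Let $f_i^y$ be the $y$-component of $f_i$, and put $A_i=\partial_yf_i^y(w_0,0)$. Define $\lambda_T$ so that $e^{\lambda_TT}$ is the spectral radius of the period map of

$$
\dot y=\sum_{i=0}^m\beta_i(t)A_iy.\tag{8}
$$

Write $\lambda^*=\lambda(w_0)$, $\delta=T+\mathcal A$ and $\mathcal E=\sup_{t\ge0}\|x(t)-x^*(t)\|$.

**Theorem 2.** *In this setting, assume (H1)–(H4) and $\lambda^*\ge\underline\lambda>0$. Allow constants to depend also on $\underline\lambda$. If $\delta$ and $\varepsilon$ are sufficiently small, then*

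$$
\sup_{t\in\mathbb R}\|x(t)-x^*(t-\tau_0)\|\le C\delta,\qquad
\tau_0=\Big(\frac1{\lambda_T}-\frac1{\lambda^*}\Big)\log\frac1\varepsilon,\tag{9}
$$

*and*

$$
\mathcal E+\delta\asymp\delta+\min\Big\{1,\ |\lambda_T-\lambda^*|\log\frac1\varepsilon\Big\}.\tag{10}
$$

**Corollary 3.** *Consider SIDARTHE with the parameters (4), under an FPSP with fixed $0\le\beta^-<\beta^+\le1$ and $\mathrm{DC}\in(0,1)$. Let $\beta^*$ be its mean, and suppose $x_0=x_0^*$ and $\lambda^*\ge\underline\lambda>0$. For sufficiently small $T$ and $\varepsilon$,*

$$
\mathcal E\asymp\min\Big\{1,\ T+T^2\log\frac1\varepsilon\Big\}.\tag{11}
$$

*Moreover, there is a duty-cycle $\mathrm{DC}+O(T^2)$, independent of $y_0$, whose FPSP follows the same trajectory $x^*$ with $\mathcal E\le CT$.*

**Comment B.**

- **B1:** The logarithm in (5) is therefore necessary. In the setting of (11), the error tends to zero as $T\to0$ if and only if $T^2\log(1/\varepsilon)\to0$.
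- **B2:** If $n=1$ and $\mathcal A=0$, then $\lambda_T=\lambda^*$. The logarithmic term in (10) is thus absent for SIR.

## Discussion and Concluding Remarks

### Main findings

Under (H1)–(H4), an FPSP follows its average for all time once $T\ll(\log(1/\varepsilon))^{-1/2}$. For SIDARTHE starting a fixed margin above the threshold, this scale is sharp. Beyond it, the outbreak keeps its shape but arrives later, and a second-order change of duty-cycle removes the delay.

### Concluding remarks

Our estimates give orders of magnitude, so they do not certify a particular period such as one week. We do not claim that the exponent $\alpha$ in (7) is optimal. Replenishment of susceptibles violates (H1) and would require a different argument.

## Appendix

### Proof of Theorem 1

We compare the two solutions at equal values of cumulative infection, and then return to calendar time. The constant $c_0$ is decreased finitely many times. Differential relations hold almost everywhere.

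**Step 1: removing the oscillation.** By (H1), the $f_i$, their $w$-derivatives, and $\dot x$ are all $O(\|y\|)$. In particular, $y$ and $y^*$ never vanish. Put $x_s=(w_0-w_0^*,0)$. We construct $\xi(t)$ such that

$$
\dot\xi=f^*(\xi)+O(\eta\|y\|),\qquad
\|\xi-x+x_s\|\le C\mathcal P\|y\|.\tag{12}
$$

The second bound also gives $\|\xi(0)-x_0^*\|\le C\theta\varepsilon$.

For general inputs, let $p_i=\int_0^t(\beta_i-\bar\beta_i)=O(\mathcal P)$ and $\xi=x-x_s-\sum_ip_if_i(x)$. Then $\dot\xi=f^*(x)+O((\mathcal P+\mathcal A)\|y\|)$. Since $f^*(x-x_s)-f^*(x)=O(\|x_s\|\|y\|)$, this gives (12).

For synchronous inputs, write $\beta_i-\bar\beta_i=b_i\,b(t)$, where $b$ is one of these functions and $|b_i|\le1$. Let $p$ be the primitive of $b$ with mean zero, and let $q=\int_0^tp$. Then $p=O(\mathcal P)$ and $q=O(\mathcal P^2)$. With $g=\sum_ib_if_i$, and all fields evaluated at $x$, set

$$
\xi=x-x_s-pg+\tfrac12p^2\,Dg\,g+q\,(Dg\,f^*-Df^*g).
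$$

On differentiating, the terms $bg$, $pb\,Dg\,g$ and $p\,Dg\,f^*$ cancel. What remains is

$$
\dot\xi=f^*-p\,Df^*g+O((\mathcal P^2+\mathcal A)\|y\|).
$$

Taylor's formula now gives (12).

**Step 2: size and direction.** On a small compact neighbourhood $W'$ of $W$, the eigenvalue $\lambda$ remains simple and strictly dominant, and $\ell,\pi$ remain positive. All three are $C^2$. Write

$$
\xi=\big(v,\ \rho(\pi(v)+\zeta)\big),\qquad\ell(v)^\top\zeta=0.
$$

By (12), $v\in W'$, $\rho\asymp\|y\|$, and $\zeta$ is bounded. Differentiation gives

$$
\begin{aligned}
\dot v&=\rho G_1+O(\eta\rho),\\
\dot\rho&=\rho\,(\lambda(v)+\rho G_2)+O(\eta\rho),\\
\dot\zeta&=J(v)\zeta+\rho G_3+O(\eta).
\end{aligned}\tag{13}
$$

Here the $G_j$ are $C^1$ functions of $(v,\rho,\zeta)$, hence Lipschitz on the compact range in use, and $G_1(v,0,0)=B\pi$. The matrix $J=A-\lambda I-\pi\ell^\top$ is Hurwitz. The coordinates $(v^*,\rho^*,\zeta^*)$ of $x^*$ satisfy (13) without error terms. Define

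$$
U(t)=\int_0^t\rho,\qquad U^*(t)=\int_0^t\rho^*.
$$

Then $\rho^*(0)=\varepsilon$ and $U^*(\infty)=Z$.

Let $\Pi(v)>0$ solve $J^\top\Pi+\Pi J=-I$. Suppose $\dot d=J(v)d+O(\rho\|d\|)+\phi$. For a fixed $\gamma>0$, the derivative of $(d^\top\Pi d)^{1/2}$ is at most $(-\gamma+C\rho)(d^\top\Pi d)^{1/2}+C\|\phi\|$. Hence, while $U\le Z$,

$$
\|d(t)\|\le Ce^{-\gamma t}\|d(0)\|+C\int_0^te^{-\gamma(t-s)}\|\phi(s)\|\,ds.\tag{14}
$$

The same estimate holds along $x^*$, and it gives $\int_0^\infty\|\zeta^*\|\,dt\le C$.

Let a prime denote $d/dU=\rho^{-1}d/dt$. Put $\mu=\lambda(v)+H\rho\,\zeta^\top\Pi(v)\zeta$, with $H$ a constant to be chosen. By (13),

$$
\mu'=\nabla\lambda^\top B\pi+O(\|\zeta\|)-H\|\zeta\|^2+(1+H)\,O(|\lambda|+\rho+\eta),
$$

with implied constants independent of $H$. After shrinking $W'$, (H4) and compactness give $\chi>0$ such that $\nabla\lambda^\top B\pi\le-3\chi$ wherever $|\lambda|$ is small enough. Choose $H$ so that the second and third terms sum to at most $\chi$. Then, for some $c_1>0$,

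$$
|\mu'|\le C\ \text{ always},\qquad
\mu'\le-\chi\ \text{ if }\ |\mu|+\rho\le c_1.\tag{15}
$$

Also $\rho'=\mu+\Gamma\rho+O(\eta)$, where $\Gamma=G_2-H\zeta^\top\Pi\zeta$ is bounded. With $\psi=\exp(-\int_0^U\Gamma\,dU)$,

$$
(\psi\rho)'=\psi\,(\mu+O(\eta)).\tag{16}
$$

We have $\psi\asymp1$ while $U\le C$. The starred quantities satisfy (15) and (16) with $\eta=0$.

**Step 3: a logistic law for the average outbreak.** Put $a=\varepsilon/Z$ and $\nu=Z+a$. We claim that

$$
a\le C,\qquad\rho^*\asymp(Z-U^*)(a+U^*).\tag{17}
$$

Use the variable $u=\int\psi^*dU^*\in[0,u_\infty)$. It satisfies $u\asymp U^*$ and $u_\infty-u\asymp Z-U^*$. The function $r=\psi^*\rho^*$ is $C^2$ in $u$, with

$$
r_u=\mu^*,\qquad r_{uu}=(\mu^*)'/\psi^*,\qquad r(0)=\varepsilon.
$$

Since $\rho^*$ is integrable and Lipschitz in time, $r(u_\infty)=0$. Boundedness of $r_u$ gives $a\le C$.

Let $R(u)=(u_\infty-u)(u+\varepsilon/u_\infty)$. It has the same endpoint values as $r$, and $R_{uu}=-2$. For large $C$, the function $CR-r$ is concave and nonnegative at the endpoints, so $r\le CR$.

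Now suppose that $r-cR$ has a negative minimum, with $c<1$. The minimum is interior, and there $r<cR$ and $\mu^*=cR_u$. For small $c$, the second part of (15) applies and gives

$$
(r-cR)_{uu}\le-\chi/\psi^*+2c<0.
$$

This is impossible at a minimum, so (17) holds. Taylor's formula for $r(u_\infty)=0$ also gives

$$
\mu^*(0)\le CZ-ca.\tag{18}
$$

Define $t^*$ by $U^*(t^*)=Z/2$. By (17),

$$
\frac d{dt}\log(a+U^*)\asymp Z-U^*,\qquad
-\frac d{dt}\log(Z-U^*)\asymp a+U^*.
$$

It follows that, for $s,\tilde s\ge0$,

$$
\nu t^*\asymp L,\qquad
\rho^*(\tilde s)\le Ce^{C\nu|\tilde s-s|}\rho^*(s),\qquad
\rho^*(s)\le CZ\nu\,e^{-c\nu|s-t^*|}.\tag{19}
$$

The first two statements hold because the two logarithmic rates have sum comparable to $\nu$. For the third, use the second rate if $s\ge t^*$, and the first if $s\le t^*$ and $a\le Z$. In the remaining case $\nu t^*\le C$, and (17) suffices.

Finally, $x^*$ converges, and

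$$
\lambda(w^*(\infty))=\lim_{t\to\infty}\frac{d\rho^*}{dU^*}
=-\lim_{t\to\infty}\frac{\rho^*}{Z-U^*}\le-c\nu.\tag{20}
$$

**Step 4: very small outbreaks.** We show that $U(\infty)\le C(Z+\eta)$ if $Z+\eta$ is sufficiently small.

We have $\rho(0)\le C\varepsilon\le CZ$ and $\mu(0)=\mu^*(0)+O(\varepsilon)$. Thus $\mu(0)\le CZ-ca$ by (18). Choose a constant $U_0>0$ such that $\mu$ and $\rho$ vary by at most $c_1/8$ while $U\le U_0$.

If $\mu(0)\le-c_1/2$, then $\mu\le-3c_1/8$ in this range. Otherwise (15) gives $\mu\le\mu(0)-\chi U$. Since $a+U$ is bounded, both cases give $\mu\le CZ-c(a+U)$. Integrating (16),

$$
0<\psi\rho\le CaZ+C(Z+\eta)U-cU(a+U).
$$

Dividing by $a+U$ yields $U\le C(Z+\eta)<U_0$. So the level $U_0$ is never reached, and the claim follows.

Put $\Delta=\theta Z+\eta$. A small constant $c_2$ will be fixed in Steps 5 and 6, and $c_0$ is then chosen much smaller. If $\Delta>c_2Z$, then $Z\le2\eta/c_2$. By the claim, both solutions converge and stay within $C\eta$ of $x_0^*$. The theorem then holds with $\tau=0$. From now on we assume $\Delta\le c_2Z$.

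**Step 5: comparison at equal cumulative infection.** While $U<Z$, define $\varphi$ by $U^*(\varphi(t))=U(t)$. Then $\dot\varphi=\rho/(\rho^*\circ\varphi)$. Put

$$
d_1=(v,\rho)-(v^*,\rho^*)\circ\varphi,\qquad d_2=\zeta-\zeta^*\circ\varphi.
$$

Initially $\|d_1\|\le C\theta\varepsilon$, $\|d_2\|\le C\theta$ and $\dot\varphi=1+O(\theta)$. We work on the maximal initial interval on which $U<Z$ and $\frac12\le\dot\varphi\le2$. There

$$
\rho\asymp(Z-U)(a+U),\qquad|\dot\varphi-1|\le2\|d_1\|/\rho.
$$

Subtracting the two versions of (13) gives

$$
\|\dot d_1\|\le C\rho\,(\|d_1\|+\|d_2\|+\eta),\tag{21}
$$

$$
\dot d_2=J(v)d_2+\big[J(v)-\dot\varphi\,J(v^*\circ\varphi)\big]\zeta^*\circ\varphi+O(\rho\|d_1\|+\rho\|d_2\|+\eta).
$$

The weight $\omega=\rho+\|\zeta^*\circ\varphi\|$ has integral at most $C$. By (14),

$$
\|d_2(t)\|\le C\Big[\theta e^{-\gamma t}+\eta+\int_0^te^{-\gamma(t-s)}\omega(s)\frac{\|d_1(s)\|}{\rho(s)}\,ds\Big].\tag{22}
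$$

For $s\le\tilde s\le t$, equations (13) and (17) give two bounds:

$$
\frac{\rho(\tilde s)}{\rho(s)}\le e^{C_1(\tilde s-s)},\qquad
\frac{\rho(\tilde s)}{\rho(s)}\le C\,\frac{a+U(t)}{a+U(s)}.
$$

Fix $\alpha\in(0,\frac12]$ with $\alpha C_1\le\gamma/2$, and put $N=(1+U/a)^{1-\alpha}$. Combining the two bounds with exponents $\alpha$ and $1-\alpha$ gives

$$
\int_s^te^{-\gamma(\tilde s-s)}\rho(\tilde s)\,d\tilde s\le C\rho(s)\frac{N(t)}{N(s)}.
$$

Integrate (21), insert (22), and exchange the order of integration. The factor $\rho(s)$ in the last display cancels the denominator in (22). We obtain

$$
\frac{\|d_1(t)\|}{N(t)}\le C\Big[\theta\varepsilon+\eta\frac{U(t)}{N(t)}+\int_0^t\omega\,\frac{\|d_1\|}{N}\,ds\Big].
$$

Since $U/N$ is nondecreasing, Gronwall's inequality gives $\|d_1\|\le C(\theta\varepsilon N+\eta U)$. Put $\Omega(U)=\eta+\theta Z(1+U/a)^{-\alpha}$, which is at most $\Delta$. Then

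$$
\|d_1\|\le C(a+U)\,\Omega(U),\qquad
|\dot\varphi-1|\le\frac{2\|d_1\|}{\rho}\le C_2\frac{\Omega(U)}{Z-U}.\tag{23}
$$

These constants do not depend on $c_2$.

Set $\Delta_1=\Omega(Z/2)$ and require $c_2\le1/(8C_2)$. By (23), $|\dot\varphi-1|\le\frac14$ while $U\le Z-4C_2\Delta_1$. By continuity, the working interval therefore contains times $t_1\le t_2$ with

$$
U(t_1)=Z/2,\qquad U(t_2)=Z-4C_2\Delta_1.
$$

They are finite because $\dot\varphi\ge\frac12$. By (22) and (23), $\|d_2\|\le C\Delta/(Z-U)$. Hence

$$
\|\xi(t)-x^*(\varphi(t))\|\le C(\|d_1\|+\rho\|d_2\|)\le C\Delta\,(a+U(t)),\qquad0\le t\le t_2.\tag{24}
$$

**Step 6: the end of the outbreak.** At time $t_2$ we have $\rho\le C\nu\Delta_1$. By (23), we also have $\|v-w^*(\infty)\|\le C\Delta_1$. For $t\ge t_2$, put $u=U(t)-U(t_2)$. Equations (13) and (20) give

$$
\rho'\le-c\nu+C(\Delta_1+u).
$$

Since $\Delta_1\le c_2\nu$, taking $c_2$ small gives $\rho'\le-c\nu/2$ while $u\le c_3\nu$, for a constant $c_3>0$ independent of $c_2$. Positivity of $\rho$ then forces $u\le C\Delta_1<c_3\nu$. Thus

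$$
U(\infty)-U(t_2)\le C\Delta_1.\tag{25}
$$

It follows that $x$ converges, $y\to0$, and $\|x(\infty)-x^*(\infty)\|\le C\Delta_1$. Finally,

$$
\Delta_1\le\eta+C\theta Z^{1-2\alpha}\varepsilon^\alpha\le\eta+C\theta\varepsilon^\alpha,
$$

which proves (7). We also have $\rho\le\rho(0)+CU\le CZ$, so (12) gives $\|\xi-x\|\le C\Delta$ for all $t\ge0$.

**Step 7: return to calendar time.** Put $\tau=t_1-t^*$, and extend $U^*$ by zero to negative times. For all real $s$ and $\tilde s$,

$$
\|x^*(s)-x^*(\tilde s)\|\le C|U^*(s)-U^*(\tilde s)|\le CZ\nu|s-\tilde s|.\tag{26}
$$

Note that $\varphi(t)-(t-\tau)=\int_{t_1}^t(\dot\varphi-1)$.

For $0\le t\le t_1$, this difference has modulus at most $C(\Delta/Z)(t_1-t)$. Both $\varphi(t)$ and $t-\tau$ are at most $t^*-(t_1-t)/2$. By (19),

$$
|U^*(\varphi(t))-U^*(t-\tau)|\le C\Delta\,\nu(t_1-t)\,e^{-c\nu(t_1-t)}\le C\Delta.
$$

For $t_1\le t\le t_2$, we have $\rho\asymp\nu(Z-U)$. Integrating (23) with respect to $U$ gives

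$$
|\varphi(t)-(t-\tau)|\le\frac{C\Delta_1}{\nu(Z-U(t))}\le\frac C\nu.
$$

By (19), $\rho^*\le C\nu(Z-U(t))$ between these two times. Their $U^*$-values therefore differ by at most $C\Delta_1$.

Together with (24) and (26), this proves (6) on $[0,t_2]$. It also shows that $U^*(-\tau)$ and $Z-U^*(t_2-\tau)$ are $O(\Delta)$. By this and (25), both $x(t)$ and $x^*(t-\tau)$ move by $O(\Delta)$ on each of $(-\infty,0]$ and $[t_2,\infty)$. This proves (6).

For (5), observe that

$$
\int_0^{t_1}(1+U/a)^{-\alpha}dt\le\frac CZ\int_0^{Z/2}\frac{(1+U/a)^{-\alpha}}{a+U}\,dU
\le C\min\Big\{\frac1Z,\frac1a\Big\}\le\frac C\nu.
$$

Hence (23) gives

$$
Z\nu\,|\varphi(t)-t|\le C(\theta Z+\eta\nu t),\qquad0\le t\le t_1.
$$

Moreover $\nu\le C$ and $\nu t_1\le2\nu t^*\le CL$. For $t\le t_1$, estimate (5) now follows from (24) and (26). For $t\ge t_1$, it follows from (6), (26) and $|\tau|=|\varphi(t_1)-t_1|$. ∎

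### Proof of Theorem 2

By (13), $d\rho^*/dU^*\ge\lambda^*-C(\varepsilon+U^*)$. There is therefore a constant $U_1>0$ such that

$$
\dot\rho^*\ge\tfrac12\underline\lambda\,\rho^*\quad\text{while }U^*\le U_1.\tag{27}
$$

Thus $Z>U_1$, $a\asymp\varepsilon$ and $\Delta\asymp\delta$, so Steps 5–7 apply. Since $x_s=0$, on $[0,t_1]$ we have

$$
\rho\asymp\varepsilon+U,\qquad\|x-x^*\circ\varphi\|\le C\delta\rho,\qquad|\dot\varphi-1|\le C\delta.\tag{28}
$$

The period map of (8) is $I+T(A(w_0)+O(\delta))$. The eigenvalue $\lambda^*$ of $A(w_0)$ is simple and has a uniform spectral gap. So $e^{\lambda_TT}$ is a simple eigenvalue of the period map, and $\lambda_T=\lambda^*+O(\delta)$. Its left eigenvector is $\ell_0+O(\delta)$, where $\ell_0=\ell(w_0)$. Propagating this vector gives a $T$-periodic function $\ell_T=\ell_0+O(\delta)$ with

$$
\dot\ell_T^\top+\ell_T^\top\sum_{i=0}^m\beta_iA_i=\lambda_T\ell_T^\top.
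$$

Define

$$
n_i(x)=\frac{\ell_0^\top[f_i^y(x)-A_iy]}{\ell_0^\top y}.
$$

The arcs $x([0,t_1])$ and $x^*([0,t^*])$ lie in a convex set of the form

$$
\{y\ge0,\ 0<\ell_0^\top y\le C,\ \|w-w_0\|\le C\ell_0^\top y\}.
$$

On this set the numerator of $n_i$ is $O(\|y\|^2)$ and has gradient $O(\|y\|)$. Hence $n_i=O(\|y\|)$, and $n_i$ is uniformly Lipschitz. We have

$$
\frac d{dt}\log(\ell_T^\top y)=\lambda_T+\sum_{i=0}^m\beta_in_i(x)+O(\delta\rho),\qquad
\frac d{dt}\log(\ell_0^\top y^*)=\lambda^*+\sum_{i=0}^m\beta_i^*n_i(x^*).
$$

Integrate these identities over $[0,t_1]$ and $[0,t^*]$ respectively, and compare the terms:

- The endpoint logarithms agree to $O(\delta)$, by (28).
- The function $n_i(x(t))$ has supremum, $L^1$-norm and total variation at most $C$. Integration by parts against $p_i=O(T)$ gives $\int_0^{t_1}(\beta_i-\beta_i^*)n_i(x)\,dt=O(\delta)$.
- By (28), $\int_0^{t_1}[n_i(x)-n_i(x^*\circ\varphi)\dot\varphi]\,dt=O(\delta)$.

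Therefore $\lambda_Tt_1=\lambda^*t^*+O(\delta)$. The second identity alone gives $\lambda^*t^*=\log(1/\varepsilon)+O(1)$. It follows that

$$
\tau=\Big(\frac1{\lambda_T}-\frac1{\lambda^*}\Big)\lambda^*t^*+O(\delta)=\tau_0+O(\delta).
$$

Now (6) and (26) give (9).

By (9),

$$
\mathcal E=\sup_{t\ge0}\|x^*(t-\tau_0)-x^*(t)\|+O(\delta).
$$

The supremum is at most $C\min\{1,|\tau_0|\}$. For the lower bound, define $s_1$ by $U^*(s_1)=U_1$. By (27), $\rho^*(s_1)\ge c$. Since $\dot\rho^*\le C\rho^*$, we get $s_1\ge c\log(1/\varepsilon)\ge|\tau_0|$ for small $\varepsilon$ and $\delta$. Using (27) again,

$$
\rho^*(s_1)-\rho^*(s_1-|\tau_0|)\ge\rho^*(s_1)\big(1-e^{-\underline\lambda|\tau_0|/2}\big)\ge c\min\{1,|\tau_0|\}.
$$

Since $\rho^*$ is a Lipschitz function of $x^*$, and $|\tau_0|\asymp|\lambda_T-\lambda^*|\log(1/\varepsilon)$, this proves (10). ∎

### Proof of Corollary 3

A second-order expansion of $\lambda_T$ for two modes is given in [6]. We derive the form that we need.

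Let $F=S_0e_1\sigma^\top$ and $A=\beta^*F-V$. Let $p$ be the primitive of $\beta-\beta^*$ with mean zero. It is a triangular wave with mean square

$$
\langle p^2\rangle=\tfrac1{12}\big[(\beta^+-\beta^-)\,\mathrm{DC}\,(1-\mathrm{DC})\,T\big]^2.
$$

The periodic substitution $y=e^{pF}\tilde y$ turns (8) into $\dot{\tilde y}=(A+E(t))\tilde y$, where

$$
E=p[A,F]+\tfrac12p^2[[A,F],F]+O(T^3).
$$

The new period map is

$$
e^{TA}+\int_0^Te^{(T-s)A}E(s)e^{sA}\,ds+O(T^4).
$$

The integral is $O(T^3)$ because $p$ has mean zero. Subtract $I$, divide by $T$, and apply first-order perturbation theory to the simple dominant eigenvalue. This gives

$$
\lambda_T-\lambda^*=\langle p^2\rangle\,\ell^\top F(\lambda^*I-A)F\pi+O(T^3).\tag{29}
$$

Since $F$ has rank one, the coefficient of $\langle p^2\rangle$ is $S_0(\ell^\top F\pi)\,\sigma^\top(\lambda^*I-A)e_1$. The first two factors are bounded below by positive constants. We show that the last is negative and bounded away from zero.

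Put $s=\beta^*S_0\le1$ and

$$
h(\lambda)=\frac{0.001881}{\lambda+0.159}+\frac{0.057}{\lambda+0.4}
+\frac{0.011}{\lambda+0.044}\Big(\frac{0.021375}{\lambda+0.159}+\frac{0.046375}{\lambda+0.4}\Big).
$$

Writing $h=h(\lambda^*)$, the equation $A\pi=\lambda^*\pi$ gives $s(0.57+h)=\lambda^*+0.33$. Hence

$$
\sigma^\top(\lambda^*I-A)e_1=0.57\,sh-0.058881,\qquad
sh=\frac{(\lambda^*+0.33)\,h}{0.57+h}.
$$

The function $h(\lambda)$ is decreasing on $[0,\infty)$, and

$$
h(0)<0.217,\quad h(0.04)<0.167,\quad h(0.12)<0.128,\quad h(0.23)<0.101.
$$

For $\lambda^*$ in $[0,0.04]$, $[0.04,0.12]$ and $[0.12,0.23]$, the product $sh$ is therefore bounded respectively by

$$
\frac{0.37\cdot0.217}{0.787},\qquad\frac{0.45\cdot0.167}{0.737},\qquad\frac{0.56\cdot0.128}{0.698}.
$$

Each is less than $0.103$. For $\lambda^*\ge0.23$, we have $sh\le h<0.101$. Since $0.57\cdot0.103=0.05871<0.058881$, equation (29) gives $\lambda^*-\lambda_T\asymp T^2$.

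In view of (10), estimate (11) will follow from $\mathcal E\ge cT$. Take a complete open phase inside $[s_1,s_1+2T]$, where $\rho^*\ge c$. During this phase,

$$
\dot S^*-\dot S=(\beta^+-\beta^*)S^*\sigma^\top y^*+O(\mathcal E)\ge c-C\mathcal E.
$$

Integrating gives $2\mathcal E\ge\mathrm{DC}\cdot T\,(c-C\mathcal E)$, so $\mathcal E\ge cT$.

Finally, vary the duty-cycle while keeping $x^*$ fixed. The exponent $\lambda_T$ varies continuously. By (29), applied with the new mean $\bar\beta$, it stays within $O(T^2)$ of the Perron eigenvalue of $\bar\beta F-V$. That eigenvalue has derivative $\ell^\top F\pi\ge c$ with respect to $\bar\beta$ near $\beta^*$. The intermediate value theorem therefore gives a duty-cycle $\mathrm{DC}+O(T^2)$ for which $\lambda_T=\lambda^*$. It does not depend on $y_0$. For this policy $\mathcal A=O(T^2)$ and $\tau_0=0$, so (9) gives $\mathcal E\le CT$. ∎
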